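# HLFM: Prediction in Unknown Hierarchical Latent Factor Models from Polylogarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

## Summary

We study prediction from $p$ features generated by a hierarchy of latent factors. The hierarchy, its link functions and the set of informative features are unknown, and the number of informative features may be of order $p$. We prove that $C\log^5p$ observations suffice to predict within $\delta$ of an oracle that knows the whole model but must tolerate a probability $\delta$ of contamination in each cluster of features. The hierarchy needs only bounded branching and a bounded signal-to-noise ratio on each edge. The factors may be continuous and of any dimension, the links need not be smooth, nothing has to be identifiable, and every single feature may be independent of the outcome. The estimator runs in quasi-polynomial time. Without the contamination in the benchmark, nearly $p$ observations can be necessary.

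**Keywords:** Contamination; feature aggregation; latent factor model; latent tree; non-sparse signal; oracle inequality

## 1. Introduction

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of a vector $\mathbf x$ of $p$ features and an outcome $y$. Yang, Zhu and Ibrahim (2018) proposed the single index latent factor model (SILFM)
$$y=f(\mathbf z)+\varepsilon,\qquad \tilde{\mathbf x}=G(\mathbf z)+\mathbf e, \tag{1}$$
where $\tilde{\mathbf x}$ collects $\tilde p$ informative features and $p\gg\tilde p\gg n$. Their interest was in features that are individually weak but jointly strong. They screen the features marginally, cluster the survivors at several correlation levels, summarize each cluster, and fit a nonlinear rule to the summaries.

Clustering at several levels suggests applying (1) repeatedly along a tree:
$$\mathbf z_v=G_v(\mathbf z_{\mathrm{pa}(v)})+\mathbf e_v. \tag{2}$$
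Here $\mathrm{pa}(v)$ is the parent of $v$, the features are the leaves, and $y$ depends on the root. Model (2) has an unknown tree and at least $\tilde p$ unknown functions. It poses the question behind SILFM in a sharp form: when can a joint effect be learned if it is spread over far more features than there are observations? Marginal screening (Fan and Lv, 2008) cannot settle this, because marginal dependence decays with depth and can vanish exactly.

The closest earlier results concern latent trees. Mossel (2004), Daskalakis, Mossel and Roch (2011) and Roch and Sly (2017) recover symmetric finite-state trees from $O(\log p)$ observations in the Kesten–Stigum regime, where linear summaries are informative. Mossel, Roch and Sly (2011) go beyond that regime for symmetric models with many states. Mossel, Roch and Sly (2013) obtain $O(\log^2p)$ within it for balanced linear Gaussian and reversible models.

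Methods for more general links rely on rank conditions (Mossel and Roch, 2006; Song, Parikh and Xing, 2011). Choo et al. (2022) dispense with identifiability for Ising trees, with sample bounds that are at least linear in $p$. Mossel (2016) and Cagnetta et al. (2024) study prediction in particular discrete hierarchies. We know of no sample bound sublinear in $p$ for the general nonlinear model (2).

We make three contributions.

- We prove that polylogarithmically many observations suffice to learn any predictive signal that survives a small amount of contamination. No sparsity, rank, identifiability or minimum-signal condition is used.
- We give a screening rule that needs neither the outcome nor the true tree. It retains a short list of aggregated features, which contains an adequate substitute for the summary of every true cluster.
- We show that neither the contamination in the benchmark nor the bound on branching can be dropped.

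Several ingredients are borrowed. Lemma S.2 adapts the halving argument of Alon et al. (2021) for partial concept classes. Keeping only representatives of partial solutions goes back to Monien (1985). We use the comparison of experiments of Blackwell (1953) and the orthogonal decomposition of Efron and Stein (1981). Finite-valued messages on known trees were studied by Jain et al. (2019).

Section 2 gives the model and the estimator, and Section 3 works out two examples. Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2. HLFM: Hierarchical Latent Factor Model

### 2.1 Model Setup

Let $T$ be a finite tree with root $o$, whose leaves form a set $\mathcal M\subset[p]=\{1,\dots,p\}$. Its other vertices, including $o$, are called *factors*. Each vertex $v$ carries a variable $z_v$ in a standard Borel space, and $z_j=x_j\in\mathbb R$ at a leaf. The root has an arbitrary law. Moving down the tree, each $z_v$ is drawn independently from a kernel $M_v(\cdot\mid z_{\mathrm{pa}(v)})$.

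The outcome $y\in[-1,1]$ and the features outside $\mathcal M$ are drawn jointly from an arbitrary kernel of $z_o$. The *cluster* $A_v$ is the set of leaves below $v$. The shape and depth of $T$ are unrestricted.

Write $\chi(P,P')=\int(dP/dP')^2\,dP'$. For kernels, let $\|D-D'\|$ be the supremum over $z$ of the total variation distance between $D(\cdot\mid z)$ and $D'(\cdot\mid z)$. A *garbling* of a variable is the output of a Markov kernel applied to it. Fix $\delta\in(0,1)$.

**Condition 1.** Every factor has at most $b$ children.

**Condition 2.** $\chi\{M_v(\cdot\mid z),M_v(\cdot\mid z')\}\le\kappa$ for all $v\ne o$ and all $z,z'$.

**Condition 3.** There is a known slicing map $s:\mathbb R\to[q]$ such that, for each leaf $j$, some garbling of $s(x_j)$ has conditional law within $\delta/4$ of $M_j$.

Condition 3 only permits discretization of the features, and it is automatic for features with values in $[q]$. Model (2), with standard normal errors of any dimension and measurable links of norm at most $a$, satisfies Condition 2 with $\kappa=e^{4a^2}$. It satisfies Condition 3 when $s$ is a fine grid on a long interval.

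We next define the benchmark. For each $v\ne o$, let $D_v$ be a kernel from $z_{\mathrm{pa}(v)}$ to the features in $A_v$. At a leaf put $\bar D_v=M_v$. At a factor, let $\bar D_v$ draw $z_v$ from $M_v$ and then draw independently from $D_c(\cdot\mid z_v)$ for each child $c$. The family $D$ is a *$\delta$-contamination* if
$$\|D_v-\bar D_v\|\le\delta\quad\text{for all }v\neq o. \tag{3}$$
In words, an adversary moves up the tree and may overwrite each cluster with probability at most $\delta$.

Drawing $(z_o,y)$ as before, and drawing independently from $D_c(\cdot\mid z_o)$ for the children of $o$, gives a contaminated law of $(y,\mathbf x_{\mathcal M})$. Put
$$\mathcal R(g)=E\{y-g(\mathbf x)\}^2,\qquad \mathcal R_\delta=\sup_D\,\inf_g\,E_D\{y-g(\mathbf x_{\mathcal M})\}^2 .$$
The oracle behind $\mathcal R_\delta$ knows the tree, the kernels and even $D$. The value $\mathcal R_0$ is the Bayes risk based on $\mathbf x_{\mathcal M}$. Contamination enters only this benchmark: the observed data are uncontaminated.

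### 2.2 Estimation Procedure

The procedure uses constants $R,N,L,\ell,Q,\epsilon,\sigma$ that depend only on $(b,q,\kappa,\delta)$, and it runs for $H=O(\log p)$ rounds. These quantities are specified in Section S.2. Split the sample into equal batches numbered $0,\dots,H$. The three stages are
$$\mathcal C_r\xrightarrow{\text{screening}}\mathcal P_r\xrightarrow{\text{aggregating}}\mathcal C_{r+1}\quad(0\le r<H),\qquad \mathcal C_H\xrightarrow{\text{fitting}}\hat f .$$

They act on the following objects.

- A *key feature* is either a sliced feature $s(x_j)$ or a formula $\phi(U_1,\dots,U_m)$. Here $1\le m\le N$, $\phi:[L]^m\to[L]$, and the *inputs* $U_i$ are key features with disjoint supports. The *support* of an object is the set of features it uses. Each composite subformula is a *node* and carries a label in $[H]\times[\ell]$.
- A *bundle* $\beta$ is a list of at most $R$ key features with disjoint supports. We pad its value to a vector in $[L]^R$.
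- An *event* is an indicator function of at most $2N$ named key features. The constant $1$ is an event with empty support. The events of a node are those naming only its inputs.

An object is *inside* a set if its support is contained in that set.

Start with $\mathcal C_0$ containing only the empty bundle. Let $\mathcal U_r$ consist of the sliced features and the key features in the bundles of $\mathcal C_0,\dots,\mathcal C_r$. Let $\mathcal E_r$ be the set of events naming members of $\mathcal U_r$.

**Stage (I): screening.**

- Step (I.1). For each pair $f,g\in\mathcal E_r$ not treated earlier, let $\hat m(f,g)$ be the mean of $fg$ in batch $r$. Earlier estimates are never changed. Put $\hat\gamma(f,g)=\hat m(f,g)-\hat m(f,1)\hat m(g,1)$.
- Step (I.2). A set $A$ *cuts* a node if every input is inside $A$ or inside $A^c$, and both cases occur. It *respects* a key feature if it cuts at most $Q$ of its nodes of each label. A pair $(O,Z)$ of disjoint subsets of $[p]$ is *feasible* if:
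  - $O$ is covered by the supports of at most $2NQ$ members of $\mathcal U_r$; and
  - each member of $\mathcal U_r$ is respected by some $A$ with $O\subset A\subset Z^c$.

  Use Lemma S.2 to construct a family $\mathcal B_r$ that contains, for every feasible pair, a set $B$ with $O\subset B\subset Z^c$.
- Step (I.3). For each pair $B,B'\in\mathcal B_r$, give the events of $\mathcal E_r$ inside $B$ the distance
$$\max\{|\hat m(f,g)-\hat m(f',g)|:\ g\in\mathcal E_r\text{ inside }B'\}.$$
Greedily choose a maximal set of centers more than $3\sigma$ apart. Skip the pair if there are more than $Q$ centers. Otherwise assign each event to a center within $3\sigma$.
- Step (I.4). The *type* of a bundle $\beta\in\mathcal C_r$ inside $B$ records the center of each event $\{\beta=a\}$. It also records, for each label, the set of centers of the events of nodes with that label. Keep one bundle of each type for each remaining pair. The bundles kept form $\mathcal P_r$.

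**Stage (II): aggregating.**

- Step (II.1). Choose at most $N$ key features with disjoint supports, each a sliced feature or a member of a bundle in $\mathcal P_r$. Divide them into at most $R$ groups. Apply a map into $[L]$ to each group, and give each new node a label $(r+1,i)$. Do this in all possible ways.
- Step (II.2). Let $\mathcal C_{r+1}$ consist of the resulting bundles that satisfy both of the following.
  - (V1) For every node and every division of its inputs into two nonempty groups, some events $f$ and $g$ of the respective groups have $|\hat\gamma(f,g)|\ge\epsilon$.
  - (V2) Events $f$ and $g$ of two distinct nodes with the same label have $|\hat\gamma(f,g)|\le\epsilon/2$.

**Stage (III): nonlinear fitting.** Minimize the squared error in batch $H$ over all predictors $g(\beta)$, where $\beta\in\mathcal C_H$ and $g$ takes values in a grid of mesh at most $\delta/16$ on $[-1,1]$. Call the minimizer $\hat f$.

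Requirement (V1) prevents a formula from joining unrelated features. Requirement (V2) prevents it from relying on the same dependence in many places. Together they ensure that a true cluster cuts few nodes of any retained formula.

## 3. Examples

Two calculations take the place of numerical studies.

### 3.1 Example 1: A Purely Joint Effect

Take the complete six-ary tree of depth $m$, so that $p=6^m$. Factors lie in $\mathbb R^4$, and the root is standard normal. Let $s_v,r_{v1},r_{v2},r_{v3}$ be the signs of the coordinates of $z_v$, and put $y=s_o$.

The children of $v$ form three pairs. The two children in pair $i$ receive the signs $t_c=r_{vi}$ and $t_c=s_vr_{vi}$, respectively. Set
$$z_c=(at_c,0,0,0)+N(0,I_4),$$
keeping only the first coordinate at a leaf.

Any set of fewer than $2^m\approx p^{0.39}$ features is independent of $y$. Indeed, in each pair one child has fewer than $2^{m-1}$ of these features, so by induction they do not depend on its sign. The signs of the remaining three children are independent and uniform given $y$. In particular, every marginal dependence measure is zero.

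Yet the signal is robust. Decode recursively by taking the majority of the three pair products, in the manner of von Neumann (1956). Put $u=P\{N(0,1)>a\}+\delta$. Under any $\delta$-contamination, an error probability $e$ at the children becomes at most $u+12e^2$ at the parent. If $u\le1/48$, it stays below $2u$, and hence $\mathcal R_\delta\le192u^2$.

For $a=3$ and $\delta=0.001$, Theorem 4.1 therefore gives risk below $0.003$, whereas $\operatorname{Var}(y)=1$. The estimator is told neither the tree nor the form of the links.

### 3.2 Example 2: Attaining the Bayes Risk

Let all variables be uniform signs on a complete $b$-ary tree. Each has correlation $\theta<1$ with its parent, where $b\the\theta^2>1$, and $y=z_o$. Yu and Polyanskiy (2024) proved that, as the depth grows, the law of the root posterior has the same nondegenerate limit whether the leaves are seen exactly or through any fixed informative symmetric channel.

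Let $2\tau$ be the limiting total variation distance between the two conditional laws of the leaves. A cluster whose two conditional laws are at least $\tau$ apart can be garbled into a symmetric observation of its factor with correlation $\tau/2$. For large $m$, a block of $m$ levels turns such observations into laws more than $3\tau/2$ apart, with Bayes risk arbitrarily close to the limit. Contamination within the block changes each conditional law by at most $2b^m\delta$.

Induction over blocks gives $\lim_{\delta\to0}\limsup_{p\to\infty}(\mathcal R_\delta-\mathcal R_0)=0$. Thus the benchmark loses nothing in this classical model.

## 4. Asymptotic Analysis

The main result is an oracle inequality that holds uniformly over trees, state spaces and kernels.

**Theorem 4.1.** *Fix $b,q\ge2$, $\kappa\ge1$ and $\delta\in(0,1)$. There is a constant $C=C(b,q,\kappa,\delta)$ with the following property. For every $p\ge2$, every HLFM satisfying Conditions 1–3, and every $n\ge C\log^5p$,*
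$$P\{\mathcal R(\hat f)\le\mathcal R_\delta+\delta\}\ge1-1/p. \tag{4}$$
*The estimator can be computed in time $n\exp(C\log^4p)$.*

*Suppose in addition that we are given a family of at most $p^a$ sets that includes every cluster. Then $n\ge C\log^2p$ observations and time $np^C$ suffice, where $C$ also depends on $a$.*

The second statement covers, for example, clusters that are unknown intervals of a chromosome or unknown boxes in an image.

Now let $n/\log^5p\to\infty$, and suppose that Condition 3 is available at every accuracy, as it is in (2). Letting $\delta$ decrease slowly in (4) gives risk at most $\mathcal R_0+o(1)$ along any sequence of models with $\lim_{\delta\to0}\limsup_p(\mathcal R_\delta-\mathcal R_0)=0$. Stability of the oracle's own risk is therefore enough for learning.

The next theorem shows which parts of the statement are unavoidable.

**Theorem 4.2.** *The following bounds hold for every estimator.*

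*(a) For each $\gamma\in(0,1)$ there is a $\kappa$ with the following property. If $p=2^m\to\infty$ and $n\le p^{1-\gamma}$, the expected risk is at least $1-o(1)$ in some HLFM that satisfies Conditions 1–3 with $b=2$ and has $\mathcal R_0\le3/4$. This holds even if the tree is known.*

*(b) For $\delta\le0.05$, the expected risk is at least $1-2^n/p$ in some HLFM that satisfies Conditions 1–3 with $\kappa=9$ and has $\mathcal R_\delta\le0.6$.*

*(c) Suppose Condition 1 is dropped and $\delta\le0.05$. Then the expected risk is at least $1-ne^{-cp}$ in some HLFM with binary features, $\kappa=9$ and $\mathcal R_\delta=o(1)$. Here $c>0$ is an absolute constant.*

## 5. Discussion

In a hierarchy with bounded branching and noisy links, robustness can replace sparsity as the reason that prediction is possible when $p\gg n$. A signal that survives contamination must be redundant, and redundancy shows up as dependence among nearby summaries. The estimator exploits that dependence without recovering the tree, which need not be identifiable.

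The result has clear limits. The constant $C$ is extremely large, so the procedure is not a practical method. There is a gap between the lower bound $\log p$ and the upper bound $\log^5p$. We also do not know whether polynomial time is possible when no candidate clusters are supplied.

## Supplementary Material

Throughout, $C$ denotes constants that depend only on $(b,q,\kappa,\delta)$.

### S.1 Preliminaries

The quantity $\chi$ is multiplicative over products, convex in its second argument, and nonincreasing under garbling. Hence, for a factor $v$, the law of $\mathbf x_{A_v}$ given $z_v=z$ has $\chi\le\kappa^b$ relative to its marginal law. This gives (F1) below.

**(F1)** For a function $f$ of $\mathbf x_{A_v}$, we have $|E(f\mid z_v=z)|\le\kappa^{b/2}\|f\|_2$. The operator $f\mapsto E(f\mid z_v)$ has squared Hilbert–Schmidt norm at most $\kappa^b$.

**(F2)** Let $w$ be $m$ generations above $v$. Indicators $f$ inside $A_v$ and $g$ inside $A_w^c$ satisfy $|\operatorname{Cov}(f,g)|\le\lambda^m$, where $\lambda=\kappa/(1+\kappa)$.

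To see this, take two transition densities $\pi,\pi'$ of one edge. Cauchy–Schwarz gives
$$1\le\int(\pi\wedge\pi')\int\frac{\pi^2}{\pi\wedge\pi'}\le(1+\kappa)\int(\pi\wedge\pi').$$
Thus each edge contracts oscillations by $\lambda$, and $E(f\mid z_w)$ has oscillation at most $\lambda^m$.

**(F3)** If an operator has squared Hilbert–Schmidt norm at most $\Lambda$, the image of its unit ball can be divided into a bounded number $\nu(\Lambda,\alpha)$ of sets of diameter at most $\alpha$. This holds because at most $16\Lambda/\alpha^2$ singular values exceed $\alpha/4$.

**Lemma S.1.** *Let finitely many variables $\xi_u$ be independent given $\Theta$. Let $\omega$ be an independent random set that contains each of their indices with probability at most $\rho$. Let $\Phi_\omega$ be a function of $\Theta$ and $(\xi_u)_{u\in\omega}$ with $|\Phi_\omega|\le1$. Then $\Phi=E_\omega\Phi_\omega$ satisfies $\|\Phi-E(\Phi\mid\Theta)\|_2\le\sqrt\rho$.*

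*Proof.* Condition on $\Theta$ and take Efron–Stein decompositions. For a nonempty index set $I$, the components satisfy $\Phi^I=E_\omega\{1(I\subset\omega)\Phi^I_\omega\}$. Hence $\|\Phi^I\|_2^2\le\rho\,E_\omega\|\Phi^I_\omega\|_2^2$. Sum over $I$. ∎

### S.2 Choice of Constants

Choose the constants in the following order.

1. Put $J=\lceil4/\delta\rceil$. Take $k\ge2$ so large that $\rho=(1-1/J)^{k-1}$ satisfies $11\kappa^{b/2}J^{1/2}\rho^{1/4}\le\delta/16$. Put $K=b^k$.
2. Put $\Lambda=(q\kappa^b)^K$, $R=\lceil2\Lambda/\sqrt\rho\,\rceil$ and $N=KR$.
3. Put $\alpha=\sqrt\rho/(2R)$ and $L=\max\{q,\lceil2/\alpha\rceil^{\nu(\Lambda,\alpha)}\}$.
4. Put $\xi=\rho/(4NL^N)$ and $\epsilon=\xi/(2N^2L^N)$.
5. Take $d\ge1$ with $\lambda^{kd}\le\epsilon/8$, and put $\ell=RK^d$.
6. Put $\sigma=\min[\epsilon/\{200(d+1)\},\ \sqrt\rho/(20KL^{3N})]$ and $Q=\lceil2/\sigma\rceil^{\nu(\kappa^b,\sigma/4)}$.
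7. Let $H$ be the least positive integer with $p(1-\delta/2)^{kH-1}\le\delta/16$.

### S.3 Size of the Search

**Lemma S.2.** *For any data, the family $\mathcal B_r$ in Step (I.2) can be chosen with at most $\exp(C\log^4p)$ members. The same bound holds for $\mathcal P_r$, $\mathcal C_r$ and $\mathcal E_r$, uniformly in $r$. The running time is at most $n\exp(C\log^4p)$.*

*Proof.* A key feature $U$ has depth at most $H$ and at most $pH$ nodes. Suppose $A$ respects $U$. Every subformula whose support meets both $A$ and $A^c$ contains a cut node. So, unless the whole support lies on one side, its intersection with $A$ is determined by two things:

- the cut nodes, of which there are at most $\ell QH$; and
- the sides of the undivided inputs of those nodes and of their ancestors.

There are therefore at most
$$2(pH+1)^{\ell QH}\,2^{N\ell QH^2}\le\exp(C\log^2p) \tag{5}$$
possible intersections, and they can be listed in time $\exp(C\log^2p)$.

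Say that $(O,Z)$ *shatters* $I\subset[p]$ if $(O\cup I_1,Z\cup I_0)$ is feasible for every partition $I=I_1\sqcup I_0$. Let $\mu(O,Z)$ be the number of sets shattered. It is positive whenever $(O,Z)$ is feasible, because the empty set is then shattered.

A shattered set $I$ is covered by at most $2NQ$ supports, as we see by taking $I_1=I$. On each of these supports, (5) bounds the number of patterns that $I_1$ can have. Hence $2^{|I|}\le\exp(C\log^2p)$. It follows that $\log\mu(\emptyset,\emptyset)\le C\log^3p$.

For $j\notin O\cup Z$,
$$\mu(O,Z)\ge\mu(O\cup\{j\},Z)+\mu(O,Z\cup\{j\}). \tag{6}$$
Indeed, a set $I$ counted on the right omits $j$ and is shattered by $(O,Z)$. If it is counted twice, then $I\cup\{j\}$ is shattered by $(O,Z)$ as well.

Fix a feasible target pair $(O^*,Z^*)$. Start from $(O,Z)=(\emptyset,\emptyset)$ and scan $j=1,\dots,p$. Guess that $j\in B$ exactly when the first term on the right of (6) is at least the second. If the guess violates $O^*\subset B\subset(Z^*)^c$, reverse it and add $j$ to the correct side of $(O,Z)$.

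The current pair stays feasible, because it is contained in the target. By (6), each reversal at least halves $\mu$, so there are at most $C\log^3p$ reversals. Their positions determine $B$. Let $\mathcal B_r$ consist of the outputs for all choices of at most that many positions.

Step (I.4) gives $|\mathcal P_r|\le|\mathcal B_r|^2\,Q^{L^R}\,2^{Q\ell H}$. This bound does not involve the sizes from earlier rounds. Also,
$$|\mathcal C_{r+1}|\le C(p+R|\mathcal P_r|)^N,\qquad |\mathcal E_r|\le C|\mathcal U_r|^{2N}.$$
Feasibility, the counts $\mu$ and all remaining steps can be computed by direct enumeration within the stated time. ∎

By Hoeffding's inequality, batches of size $C\log^4p$ ensure that
$$|\hat m(f,g)-E(fg)|\le\sigma,\qquad|\hat\gamma(f,g)-\operatorname{Cov}(f,g)|\le3\sigma \tag{7}$$
for all estimated pairs, with probability at least $1-1/(2p)$. Here we use that $\mathcal E_r$ is independent of batch $r$.

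Until the end of Section S.6, fix batches $0,\dots,H-1$ for which (7) holds. Expectations refer to a new observation.

### S.4 Screening Retains a Substitute

**Lemma S.3.** *Let $v\ne o$ be a factor, let $r<H$, and let $\beta\in\mathcal C_r$ be inside $A_v$. Write $f\approx f'$ if*
$$|E\{(f-f')g\}|\le10\sigma\quad\text{for every }g\in\mathcal E_r\text{ inside }A_v^c.$$
*There is a bundle $\beta'\in\mathcal P_r$ inside $A_v$ such that:*

*(i) $1(\beta=a)\approx1(\beta'=a)$ for every $a$;*

*(ii) for every event $f'$ of a node of $\beta'$, there is an event $f$ of a node of $\beta$ with the same label such that $f\approx f'$.*

*Proof.* Put $A=A_v$. For $f$ inside $A$ and $g$ inside $A^c$, we have $E(fg)=E\{E(f\mid z_v)E(g\mid z_v)\}$.

By (F1) and (F3), divide the events inside $A$ into at most $\nu(\kappa^b,\sigma/4)$ cells on which $E(f\mid z_v)$ has $L^2$ diameter at most $\sigma/4$. Pick an event $f_a$ in each cell. Divide the events inside $A^c$ according to which intervals of length $\sigma/2$ contain the numbers $E(f_ag)$. Each side then has at most $Q$ cells, and
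$$E(fg)\text{ varies by at most }\sigma\text{ on each product of two cells.} \tag{8}$$

We claim that $A$, and hence $A^c$, respects every member of $\mathcal U_r$. By (V1), each cut node has events $f$ inside $A$ and $g$ inside $A^c$ with $|\hat\gamma(f,g)|\ge\epsilon$. If more than $Q$ cut nodes had the same label, two of them would have their events $f$ and $f'$ in one cell. Then (7) and (8) give $|\hat\gamma(f',g)|\ge\epsilon-8\sigma>\epsilon/2$, which contradicts (V2).

Pick one event from each outside cell, and let $W$ be the union of their supports. The pairs $(\operatorname{supp}\beta,A^c)$ and $(W,A)$ are feasible. So $\mathcal B_r$ contains sets with
$$\operatorname{supp}\beta\subset B\subset A,\qquad W\subset B'\subset A^c .$$

By (7) and (8), distinct centers for $(B,B')$ lie in distinct inside cells. This pair is therefore not skipped. Let $\beta'$ be the bundle kept for this pair that has the type of $\beta$.

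Two events $f,f'$ with the same center satisfy $|E\{(f-f')g\}|\le8\sigma$ for all $g$ inside $B'$. Since $B'$ supports an event from every outside cell, (8) gives $f\approx f'$. Both assertions follow. ∎

### S.5 One Block of the Tree

Fix a factor $w$. Its *frontier* $F$ consists of the descendants $k$ generations below $w$, together with any leaves reached earlier. Thus $|F|\le K$. Let $F'$ be the set of factors in $F$.

Suppose each $u\in F'$ has a bundle $\beta_u\in\mathcal C_r$ inside $A_u$, and let $\beta'_u$ be its substitute from Lemma S.3. For a leaf $u\in F$, put $\beta_u=\beta'_u=s(x_u)$. Write $\boldsymbol\beta$ and $\boldsymbol\beta'$ for the two lists.

Let $\Theta$ collect the states $z_u$ for $u\in F'$ and the sliced leaves in $F$. The pairs $(\beta_u,\beta'_u)$, $u\in F'$, are independent given $\Theta$.

Mark each vertex strictly below $w$, down to and including $F$, independently with probability $1/J$. Let $\omega$ be the set of $u\in F$ whose path to $w$ has no mark. A *test* is a function $\Phi=E_\omega\Phi_\omega$, where $|\Phi_\omega|\le1$ and $\Phi_\omega$ depends only on the coordinates in $\omega$.

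The next lemma shows that changes invisible to neighboring clusters are also nearly invisible to tests.

**Lemma S.4.** *Every test satisfies $\|\Phi(\boldsymbol\beta)-\Phi(\boldsymbol\beta')\|_2\le(5J)^{1/2}\rho^{1/4}+2\rho^{1/2}$.*

*Proof.* For $u\in F'$, let $V_{-u}$ list the pairs $(\beta_{u'},\beta'_{u'})$ with $u'\in F\setminus\{u\}$. It involves at most $2N$ key features, all inside $A_u^c$. By Lemma S.3(i), the laws of $(\beta_u,V_{-u})$ and $(\beta'_u,V_{-u})$ differ in $\ell_1$ by at most $\zeta=10\sigma L^{3N}$.

Let $\omega^+$ be defined like $\omega$, but ignoring marks on $F'$. It contains each $u\in F'$ with probability $\rho$. Give the vertices of $F'$ independent uniform tags $t_u\in[J]$, and put
$$\Psi_i=E_{\omega^+}\Phi_{\omega^+\setminus\{u:\,t_u=i\}},\qquad\Gamma_i=\Psi_i(\boldsymbol\beta)-\Psi_i(\boldsymbol\beta').$$
Averaging $\Psi_i$ over the tags gives $\Phi$. By symmetry, $\Gamma=E(\Gamma_i\mid\Theta)$ does not depend on $i$. Lemma S.1, applied with $\xi_u=(\beta_u,\beta'_u,t_u)$, gives
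$$\|\Gamma_i-\Gamma\|_2\le2\sqrt\rho. \tag{9}$$

Change $\boldsymbol\beta$ into $\boldsymbol\beta'$ one tag class at a time. This writes $\Gamma_1=\sum_{i=1}^J\Delta_i$, where $\Delta_i$ is the difference in $\Psi_1$ caused by class $i$ and $|\Delta_i|\le2$.

For fixed tags, $\Gamma_i$ does not involve the bundles in class $i$. Replace those bundles one at a time. Each replacement compares a single function, bounded by $2$, at $(\beta_u,V_{-u})$ and at $(\beta'_u,V_{-u})$. Hence $\sum_i|E(\Gamma_i\Delta_i)|\le2K\zeta\le\sqrt\rho$. By (9),
$$E\Gamma^2=E(\Gamma\Gamma_1)=\sum_iE(\Gamma\Delta_i)\le4J\sqrt\rho+\sqrt\rho\le5J\sqrt\rho .$$
Finally, average $\Gamma_1$ over the tags and use (9) again. ∎

The next lemma compresses the substitutes into a single bundle of the same bounded size.

**Lemma S.5.** *Step (II.1) can form, from the key features of $\boldsymbol\beta'$, a bundle $\beta_w$ with the following properties. Its new nodes satisfy (V1). It has a garbling $\boldsymbol\beta''$ such that every test satisfies*
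$$\|\Phi(\boldsymbol\beta')-E\{\Phi(\boldsymbol\beta'')\mid\beta_w\}\|_2\le6\sqrt\rho .$$

*Proof.* *Grouping.* There are at most $N$ key features. Start with all of them in one group. Repeatedly split any group along a division that violates (V1).

Let $G=(G_i)$ list the values of the final groups. Let $P$ be their joint law and $P^\otimes$ the product of their marginal laws. By (7), each split costs at most $2\epsilon L^N$ in $\ell_1$. Thus
$$\|P-P^\otimes\|_1\le2N\epsilon L^N=\xi/N. \tag{10}$$

Obtain $\tilde G_i$ from $G_i$ by replacing each value of probability below $\xi$ with a fixed most likely value. Every value of $\tilde G_i$ then has probability at least $\xi$. Also, $\tilde G\ne G$ with probability at most $\rho/4$ under either law.

*Few groups matter.* Let $\mathcal T$ be the operator $f(G)\mapsto E\{f(G)\mid\Theta\}$. Its squared Hilbert–Schmidt norm is at most $\Lambda$. To check this, write a value of $G$ as $(a,c)$, where $a$ lists the sliced leaves in $F$. The squared norm equals
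$$\sum_aE\Big\{\sum_c\frac{P(c\mid z_{F'})^2}{P(c\mid a)}\ \Big|\ a\Big\}.$$
There are at most $q^K$ values of $a$. Each inner sum is at most $\kappa^{bK}$, because $P(\cdot\mid a)$ is a mixture of the laws $P(\cdot\mid z_{F'})$.

On functions of $\tilde G_i$, define the positive semidefinite Markov operator
$$\mathcal K_if=E\{E(f\mid\Theta)\mid\tilde G_i\}.$$
Call group $i$ *active* if $\mathcal K_i$ has norm above $\sqrt\rho$ on centered functions.

For each active group, choose a centered $\psi_i(\tilde G_i)$ of unit variance with $\|\mathcal T\psi_i\|_2^2>\sqrt\rho$. Since $|\psi_i|\le\xi^{-1/2}$, (10) gives $|E(\psi_i\psi_j)|\le1/N$ for $i\ne j$. Their Gram matrix therefore has norm at most $2$, so $\sum_i\|\mathcal T\psi_i\|_2^2\le2\Lambda$. Consequently at most $R$ groups are active.

*Compression.* For an active group, use (F3) to divide $\{\mathcal K_if:|f|\le1\}$ into at most $\nu(\Lambda,\alpha)$ sets of diameter at most $\alpha$. Choose one function from each set, and round its values to within $\alpha$. Let $\phi_i$ list the rounded values.

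Then $\phi_i$ takes at most $L$ values. Moreover, every $\mathcal K_if$ with $|f|\le1$ is within $2\alpha=\sqrt\rho/R$ in $L^2$ of a function of $\phi_i$. Let $\beta_w$ consist of the $\phi_i$ of the active groups.

*Error.* Realize $P^\otimes$ by taking each group from its own independent copy of the model. Let $\Theta^*$ collect the copies of $\Theta$. Given $\Theta^*$, the coordinates belonging to different $u\in F'$ are still independent.

By Lemma S.1, $\Phi(G)$ is within $\sqrt\rho$ of a function of $\Theta^*$. It is also within $\sqrt\rho$ of $\tilde\Phi=\Phi(\tilde G)$. Conditioning first on $\Theta^*$ and then on $\tilde G$ therefore gives
$$\|\tilde\Phi-(\otimes_i\mathcal K_i)\tilde\Phi\|_{L^2(P^\otimes)}\le2\sqrt\rho .$$

Replace $\mathcal K_i$ by the expectation operator for all inactive groups. Eigenvalues of tensor products multiply, so this changes $\otimes_i\mathcal K_i$ by at most $\sqrt\rho$ in norm, however many inactive groups there are.

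In each active coordinate, the resulting function is $\mathcal K_i$ applied to a function bounded by $1$. Projecting onto functions of $\phi_i$ in all active coordinates thus costs at most $R\cdot\sqrt\rho/R$. Altogether, $\Phi(G)$ is within $5\sqrt\rho$ in $L^2(P^\otimes)$ of a function of $\beta_w$.

Draw $\boldsymbol\beta''$ from $P^\otimes(\cdot\mid\beta_w)$, a rule that does not depend on the test. The squared error in the lemma is then at most $25\rho$ under $P^\otimes$. By (10), it is at most $25\rho+4\xi/N\le36\rho$ under $P$. ∎

Combine Lemmas S.4 and S.5 with (F1), and take the supremum over tests. By the choice of $k$, for every value of $z_w$,
$$d_{\mathrm{TV}}\big[\mathcal L\{(\omega,\boldsymbol\beta_\omega)\mid z_w\},\ \mathcal L\{(\omega,\boldsymbol\beta''_\omega)\mid z_w\}\big]\le11\kappa^{b/2}J^{1/2}\rho^{1/4}\le\delta/16. \tag{11}$$
Here $\boldsymbol\beta_\omega=(\beta_u)_{u\in\omega}$. The second pair in (11) is a garbling of $\beta_w$.

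### S.6 Proof of Theorem 4.1

Say that a factor has *level* $r$ if its depth is $k(H-r)$, where $0\le r\le H$.

**Step 1: bundles along the true tree.** Give each factor of level $0$ the empty bundle. Suppose the factors $u$ of level $r$ have bundles $\beta_u\in\mathcal C_r$ inside $A_u$. Choose their substitutes by Lemma S.3. Then construct $\beta_w$ for each factor $w$ of level $r+1$ by Lemma S.5. We must label the new nodes and verify (V2), so that $\beta_w\in\mathcal C_{r+1}$.

For distinct factors $u,u'$ of one level, let $j(u,u')$ be the least $j$ such that they share an ancestor $jk$ generations above. Being equal or having $j\le d$ is an equivalence relation, with classes of size at most $K^d$. Since $\ell=RK^d$, we can give distinct labels to all new nodes belonging to one class.

Let $e(u,u')$ be the largest $|\operatorname{Cov}(f,g)|$, where $f$ and $g$ are events of equally labelled nodes of $\beta_u$ and $\beta_{u'}$. Set it to zero if there are no such nodes. Define $e'(u,u')$ in the same way for the substitutes.

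Replacing an event by an $\approx$-equivalent one changes its covariance with any outside event by at most $20\sigma$. Applying Lemma S.3(ii) at both $u$ and $u'$ gives $e'\le e+40\sigma$. We claim that
$$e(u,u')\le\epsilon/8+40\sigma\{d+1-j(u,u')\}_+ . \tag{12}$$

This is trivial at level $0$. If $j(u,u')>d$, it follows from (F2). If $j(u,u')\le d$, the newest nodes have different labels. Any older pair of nodes comes from the substitutes of two factors of the preceding level, whose value of $j$ is larger by one. Thus (12) follows by induction.

Now take two equally labelled nodes of $\beta_w$. They are not new nodes. If they come from the same substitute, (V2) is inherited, because estimates are never changed. Otherwise (7) and (12) give
$$|\hat\gamma(f,g)|\le\epsilon/8+40\sigma(d+1)+3\sigma\le\epsilon/2 .$$
Older nodes inherit (V1) as well. Hence $\beta_w\in\mathcal C_{r+1}$, and finally $\beta_o\in\mathcal C_H$.

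**Step 2: a contamination simulated from the bundles.** To *blank* a kernel means to replace its output by the zero vector with probability $1/J$. Define kernels $D'_v$ for nonroot vertices of depth at most $kH$, working upward.

- At a leaf, blank the garbling supplied by Condition 3.
- At a factor of level $0$, always output the zero vector.
- At a factor whose depth is not a multiple of $k$, blank $\bar D'_v$.
- At a factor $w\neq o$ of positive level, generate $\beta_w$ from its true conditional law given $z_{\mathrm{pa}(w)}$, apply the garbling $S_w$ described next, and blank the result.

Let $w$ have positive level, possibly $w=o$. By induction, at each $u$ in the frontier of $w$, the kernel $D'_u$ is a blanked garbling of $\beta_u$. Therefore the product of $D'_c(\cdot\mid z_w)$ over the children of $w$ is the law of a garbling of $(\omega,\boldsymbol\beta_\omega)$, the marks being the blanked vertices. By (11), this product is within $\delta/16$ of a garbling of $\beta_w$, uniformly in $z_w$. This garbling is $S_w$.

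Since $1/J\le\delta/4$, we obtain $\|D'_v-\bar D'_v\|\le\delta/2$, except at factors of level $0$.

**Step 3: removing the exception.** Put $D_v=\bar D_v$ at factors of level $0$ and at all their descendants. At every other nonroot vertex, working upward, move $\bar D_v(\cdot\mid z)$ along the line segment toward $D'_v(\cdot\mid z)$. Stop after total variation distance $\delta$, or on reaching it. The result $D$ is a $\delta$-contamination.

Let $a_v=\|D_v-D'_v\|$, which is zero at leaves. For a nonroot factor of depth less than $kH$, put $\Sigma=\sum_ca_c$, summing over its children. Then
$$a_v\le\{\min(1,\Sigma+\delta/2)-\delta\}_+\le(1-\delta/2)\Sigma .$$
There are at most $p$ factors of level $0$. Hence the sum of $a_c$ over the children of $o$ is at most $p(1-\delta/2)^{kH-1}\le\delta/16$.

**Step 4: prediction.** By Steps 2 and 3, the law of $(y,\mathbf x_{\mathcal M})$ under $D$ is within $\delta/8$ of the joint law of $y$ and a garbling of $\beta_o$. Apply the Bayes rule for $D$ to that garbling. The loss lies in $[0,4]$, so
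$$E\operatorname{Var}(y\mid\beta_o)\le\mathcal R_\delta+\delta/2 .$$

Stage (III) searches at most $\exp(C\log^4p)$ predictors. One of them is within $\delta/16$ of $E(y\mid\beta_o)$ everywhere. By Hoeffding's inequality, all their empirical risks are within $\delta/8$ of their risks, with probability at least $1-1/(2p)$. This proves (4). The $H+1$ batches contain $C\log^5p$ observations in total.

If a family containing all clusters is supplied, let $\mathcal B_r$ consist of its members and their complements. Lemma S.3 then holds with $B=A_v$ and $B'=A_v^c$. All the sizes in Lemma S.2 become $p^C$, which gives the second statement. ∎

### S.7 Proof of Theorem 4.2

**(a)** Take a complete binary tree of sign-valued factors, of depth $m$ and with edge correlation $\theta$. Let $y=z_o$ be uniform. Attach one feature
$$x_j=\mu\tau_jZ_j+N(0,1)$$
to each bottom factor $Z_j$, where the signs $\tau_j$ are unknown. Choose $\theta<1$ so that $2\theta^2=2^a\ge3/2$ and $2a-1>1-\gamma$. Put $\mu^2=p^{-a}$.

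The statistic $S=\sum_j\tau_jx_j/\{\mu(2\theta)^m\}$ satisfies $E(Sy)=1$ and
$$ES^2=1+2^{-am}+\tfrac12\sum_{i=0}^{m-1}2^{-ai}\le4 .$$
Predicting $S/4$ shows that $\mathcal R_0\le3/4$.

Now draw the $\tau_j$ independently and uniformly, and reveal all the training factors. The signs remain independent a posteriori; call their posterior means $t_j$. Pinsker's inequality and the capacity bound for a Gaussian channel give $Et_j^2\le n\mu^2$. The same bound with $n=1$ gives $E\tanh^2(\mu x_j)\le\mu^2$.

Compare the predictive law of a new $x_j$ given $Z_j$ with the equal mixture of $N(\pm\mu,1)$. Its $\chi^2$-divergence from that mixture is $t_j^2E\tanh^2(\mu x_j)\le t_j^2\mu^2$. So the mutual information between the new $y$ and the new $\mathbf x$, given the training information, is at most $pn\mu^4=np^{1-2a}\to0$. Pinsker's inequality then gives average risk at least $1-o(1)$.

**(b)** Let $y=z_o$ be a uniform sign. One uniformly chosen feature equals $y$ with probability $0.9$, and the others are independent uniform signs. Predicting by the informative feature shows that $\mathcal R_\delta\le4(0.1+\delta)\le0.6$.

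The law of $\mathbf x$ does not depend on which feature is informative. Summing over the $2^n$ possible vectors of training outcomes shows that the posterior weights $w_j$ of the informative index satisfy $E\max_jw_j\le2^n/p$. The best average risk is therefore $1-0.64\,E\sum_jw_j^2\ge1-2^n/p$.

**(c)** By the Gilbert–Varshamov bound, there is a binary code of length $p$, relative distance at least $0.4$ and size at least $e^{cp}$. Let $z_o$ be a uniform codeword. Its $p$ children are its bits, each flipped with probability $0.1$. Let $y$ be a fixed sign attached to the codeword.

Under contamination, the bit errors are conditionally independent and have probability at most $0.15$. Nearest-codeword decoding thus gives $\mathcal R_\delta=o(1)$.

Finally, choose the attached signs independently and uniformly. With probability at least $1-ne^{-cp}$, the new codeword does not occur in the training sample. On that event the average squared error is at least $1$. ∎
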